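# A Short Proof of Convergence for the Generalized Wang–Landau Algorithm

Claude

*Autonomous unpublished manuscript*

The generalized Wang–Landau algorithm estimates the weights of finitely many subregions of a sample space. Liang (2005) stated that the normalized estimates converge in probability as the stages become long and the modification factor vanishes, assuming that each sample is drawn exactly from the current trial distribution. We give a short, elementary proof under the same assumption. The chi-squared distance between the true and estimated weights contracts in expectation, up to a second-order term, at a rate that is the same in every state. No stability argument or stochastic approximation theorem is therefore needed. The proof covers every value of the parameter $\rho\ge0$, allows empty subregions, and yields an explicit finite-time error bound. A separate example shows that the theorem is false if the exact draw is replaced by one Metropolis–Hastings step whose proposal is only assumed to be everywhere positive.

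KEY WORDS: Chi-squared distance; Drift condition; Importance sampling; Stochastic approximation; Wang–Landau algorithm.

## 1. INTRODUCTION

Let $\psi$ be a nonnegative integrable function on a sample space $\mathcal X$, partitioned into subregions $E_1,\dots,E_m$. For a fixed $\rho\ge0$, put

$$w_i=\int_{E_i}\psi(\mathbf x)\,d\mathbf x,\qquad g_i=w_i+\rho g_{i-1}=\sum_{j=1}^{i}\rho^{\,i-j}w_j, \tag{1}$$

where $g_0=0$, $0^0=1$, and integrals are sums when $\mathcal X$ is discrete. Normalizing constants and marginal probabilities can be recovered from the weights $g_i$. The generalized Wang–Landau (GWL) algorithm of Liang (2005) estimates these weights up to a common factor. It contains the algorithm of Wang and Landau (2001), for which $\rho=0$, and a version of $1/k$-ensemble sampling (Hesselbo and Stinchcombe 1995), for which $\rho=1$.

Theorem 1 of Liang (2005) asserts that the estimates are consistent when the samples are drawn exactly from the successive trial distributions. The difficulty lies near the boundary of the simplex. When one subregion is badly underestimated, almost all samples fall in it, and the normalized estimates hardly move in Euclidean distance. The usual remedies are to confine the estimates to a compact set or to prove separately that they return to one.

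In this article we remove the difficulty by measuring the error with the chi-squared distance, taking the estimate as the denominator. This distance grows near the boundary at exactly the rate needed to offset the slow motion there. A single application of Jensen's inequality then gives a contraction valid in all states. Liang's theorem and his corollary on the mean squared error both follow, with no added hypothesis.

Section 2 surveys earlier proofs, and Section 3 sets out the algorithm and the results. Section 4 shows by example that the sampling assumption cannot simply be deleted. Section 5 comments on stage lengths and limitations. The results of Section 3 are proved in the Appendix, which does not depend on Section 4 or on any cited result.

## 2. EARLIER CONVERGENCE ARGUMENTS: A LITERATURE REVIEW

### 2.1 Arguments Under Exact Sampling

Liang (2005) works with the squared Euclidean error; for related work, see Liang (2004, 2006). He expands the error after one update and cancels two of the resulting sums, using his identities (A.3) and (A.4). These identities express the fact that the mean increment is proportional to $(g_1,\dots,g_m)$. Our proof starts from the same fact, which we derive again.

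His expansion leads to a contraction factor $(1+\tau_0)^{-2}$, where $\tau_0$ is comparable to the modification factor times the smallest normalized estimate. The rest of his argument treats $\tau_0$ as nonrandom and of the same order as the modification factor, and this needs justification. Indeed, if $\rho=0$ and a subregion is empty, then $\tau_0$ decays geometrically within a stage, and the product of the contraction factors does not tend to 0.

Zhou and Bhatt (2005) consider $\rho=0$ with nonempty subregions. Using a logarithmic Lyapunov function, they show that the sampling probabilities are attracted to a neighborhood of the uniform distribution. They also identify the square root of the modification factor as the scale of the error.

### 2.2 Arguments Under Markov Chain Sampling

Liang, Liu, and Carroll (2007) analyze a variant whose estimates are restricted to a compact set. Atchadé and Liu (2010) and Jacob and Ryder (2014) study versions with random stage lengths. Fort, Jourdain, Kuhn, Lelièvre, and Stoltz (2015) and Fort, Jourdain, Lelièvre, and Stoltz (2017) prove almost sure convergence without truncation. They first establish recurrence of the estimates and then apply a theorem of Andrieu, Moulines, and Priouret (2005), with the Kullback–Leibler divergence as Lyapunov function. These two articles treat $\rho=0$, square-summable step sizes, a target bounded above and below, and a proposal bounded below. Because they handle Markov dependence, their results neither contain ours nor follow from it.

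Dai and Liu (2020) view the Wang–Landau algorithm as stochastic gradient descent. Their Lyapunov function is a sum of ratios of true to estimated weights, and it is the closest precedent we know for ours. They combine it with a compactness argument and general stochastic approximation theory. Drift bounds for odds ratios also appear in the study of a self-balancing sampler by McNulty and Raban (2026). Iterating a geometric drift inequality is a standard device (Meyn and Tweedie 1993). What we add is the observation that the chi-squared distance satisfies such an inequality globally for the GWL update.

## 3. THE ALGORITHM AND ITS CONVERGENCE

The algorithm runs in stages $s=1,2,\dots$, and stage $s$ uses a given modification factor $\delta_s>0$. Write $\hat g_i^{(s,k)}$ for the estimate of $g_i$ after $k$ iterations of stage $s$. All estimates initially equal 1. An iteration has two steps:

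a. Draw a point $\mathbf x$, targeting the trial density
$$\pi^{(s,k)}(\mathbf x)\propto\sum_{i=1}^m\frac{\psi(\mathbf x)}{\hat g_i^{(s,k)}}\,I(\mathbf x\in E_i).$$

b. If $\mathbf x\in E_j$, add $\delta_s\rho^{\,i-j}\hat g_j^{(s,k)}$ to the $i$th estimate for each $i\ge j$, and leave the other estimates unchanged.

Stage $s$ ends after $K_s$ iterations and passes its estimates to stage $s+1$. The length $K_s$ may be fixed, or it may be any almost surely finite stopping time, such as one based on the histogram of visits. In statements about the pair $(s,k)$, it is understood that stage $s$ is run for $k$ iterations.

The hypotheses of Liang (2005) are as follows.

- (A$_0$) Given the past, the point in step a has density $\pi^{(s,k)}$.
- (A$_1$) $\psi\ge0$ and $0<\int_{\mathcal X}\psi(\mathbf x)\,d\mathbf x<\infty$.
- (A$_2$) The Metropolis–Hastings (MH) proposal used to implement step a is global, that is, positive between any two points at which $\psi>0$.
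- (A$_3$) $\delta_s\to0$.

Liang announces (A$_0$) immediately before his theorem and uses it in his proof; only the label is ours. Under (A$_0$) the proposal plays no part, so we do not need (A$_2$).

Multiplying all estimates by a common factor does not affect the sampling, and convergence refers to the normalized estimates. Let

$$G=\sum_{i=1}^m g_i,\qquad p_i=\frac{g_i}{G},\qquad \hat p_i^{(s,k)}=\frac{\hat g_i^{(s,k)}}{\sum_{j}\hat g_j^{(s,k)}},\qquad V^{(s,k)}=\sum_{i=1}^m\frac{\big(\hat p_i^{(s,k)}-p_i\big)^2}{\hat p_i^{(s,k)}}.$$

Our bounds involve the constants

$$a=\min\{p_i:p_i>0\},\qquad M=\max\{1,\rho\}^{m-1},\qquad C=\frac{M^2}{a},\qquad \gamma_s=\frac{a\delta_s}{1+M\delta_s}\in(0,1).$$

Let $\mathcal F_s$ denote the history up to the start of stage $s$.

**Theorem 1.** Assume (A$_0$) and (A$_1$). For all $s$ and $k$,

$$E\big(V^{(s,k)}\mid\mathcal F_s\big)\le(1-\gamma_s)^kV^{(s,0)}+C\delta_s. \tag{2}$$

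If (A$_3$) also holds, then $G\hat p_i^{(s,k)}\to g_i$ in probability for every $i$, as $k\to\infty$ and then $s\to\infty$. That is, for each $\epsilon>0$,

$$\lim_{s\to\infty}\ \limsup_{k\to\infty}\ P\Big(\max_i\big|G\hat p_i^{(s,k)}-g_i\big|>\epsilon\Big)=0. \tag{3}$$

Statement (3) is Liang's theorem, with his constant $c$ fixed by the constraint that the estimates sum to $G$. His other normalization, which matches one known weight $g_j>0$, follows by continuity, since $g_j\hat p_i/\hat p_j\to g_jp_i/p_j=g_i$. The proof also gives his Corollary 1 with an explicit constant.

**Corollary 1.** Under (A$_0$) and (A$_1$), every stage $s$ satisfies

$$\limsup_{k\to\infty}\ \sum_{i=1}^mE\big(G\hat p_i^{(s,k)}-g_i\big)^2\le G^2C\delta_s.$$

For nonrandom stage lengths, the two limits can be taken together. Put $t(s,k)=\sum_{r<s}K_r\delta_r+k\delta_s$.

**Corollary 2.** Assume (A$_0$), (A$_1$), and (A$_3$), and let the $K_s$ be nonrandom. Then $EV^{(s,k)}\to0$, and hence $G\hat p_i^{(s,k)}\to g_i$ in mean square, whenever $s\to\infty$ and $t(s,k)\to\infty$. In particular, if $\sum_sK_s\delta_s=\infty$, then the convergence as $s\to\infty$ is uniform in $k$.

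The condition on $t(s,k)$ cannot be omitted when $m\ge2$. By (A.1) in the Appendix, all estimates lie between 1 and $e^{Mt(s,k)}$. If $t(s,k)$ stays bounded, they cannot approach a sufficiently large ratio $g_2/g_1$.

## 4. AN EXAMPLE ON THE SAMPLING ASSUMPTION

In practice, step a is often a single MH move. We show that (A$_1$)–(A$_3$) alone do not imply (3) for this implementation. The mechanism is escape to infinity, as in the counterexample for adaptive Gibbs samplers of Łatuszyński, Roberts, and Rosenthal (2013).

Take $\mathcal X=\{1,2,\dots\}$, $\psi(n)=2^{-n}$, and $\rho=0$. Let $E_1$ be the odd integers and $E_2$ the even integers, so that $g_1/g_2=2$. From state $n$, propose $n+1$ with probability $1-\eta_n$, where $\eta_n=2^{-n-10}$, and otherwise propose a draw from $\psi$. This proposal $T$ is global. Start at $n=1$, carry the state over between stages, and set

$$\delta_s=2^{1/s}-1,\qquad b_n=2n+12,\qquad K_n=n(2b_n+1)+1.$$

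Let $Z$ be the base-2 logarithm of the estimate for the current subregion divided by the estimate for the other one. The MH ratio for the move $n\to n+1$ is

$$2^Z\,\frac{\psi(n+1)\,T(n\mid n+1)}{\psi(n)\,T(n+1\mid n)}=\frac{2^{Z-b_n}}{T(n+1\mid n)}\in\big[2^{Z-b_n},\,2^{Z-b_n+1}\big]. \tag{4}$$

Fix a stage and prolong it indefinitely. Consider first an auxiliary chain that always proposes $n+1$ and accepts according to (4). In stage $s$, a rejection replaces $Z$ by $Z+1/s$ and is possible only if $Z<b_n$. An acceptance replaces $Z$ by $-Z+1/s$. By induction, $|Z|\le b_n+1$ whenever the state is $n$.

It follows that the chain leaves $n$ within $K_n$ iterations, provided that the stage index is at most $n$. A second induction shows that stage $s$ begins at a state $n\ge s$, so this proviso always holds. Thus at most $K_n$ iterations start from $n$, and the state tends to infinity at least at a deterministic rate.

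The true chain can be coupled to agree with the auxiliary chain until it first proposes a draw from $\psi$. The probability that this ever happens is at most

$$\sum_{n\ge1}K_n\eta_n=2^{-10}\sum_{n\ge1}(4n^2+25n+1)2^{-n}=\frac{75}{1024}<\frac1{10}.$$

Now let $s$ be the prolonged stage, and let $F_k$ be the event that $\hat g_1^{(s,k)}/\hat g_2^{(s,k)}\in[1,4]$. On $F_k$ we have $|Z|\le2$. By (4), the auxiliary chain then rejects its next $3s$ proposals with probability at least $1-3s\,2^{6-b_n}$, where $n$ is its current state. These rejections multiply or divide the ratio by 8, so that $F_{k+3s}$ fails.

Hence $P(F_k\cap F_{k+3s})\to0$ for the auxiliary chain, which gives $\liminf_kP(F_k)\le1/2$. By the coupling, the true chain satisfies

$$\limsup_{k\to\infty}P\Big(\hat g_1^{(s,k)}/\hat g_2^{(s,k)}\notin[1,4]\Big)\ge\frac25\qquad\text{for every }s.$$

The true ratio is 2, so (3) fails.

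## 5. DISCUSSION

Under exact sampling, the convergence of the GWL algorithm rests on two properties of the increment: its mean is parallel to the true weights, and it is small relative to the current estimate. Apart from these, the proof uses Jensen's inequality and a linear recursion. It does not have to keep the estimates away from the boundary, and empty subregions need no separate treatment.

The bound (2) also indicates how long a stage should be. Suppose that $EV^{(s,0)}\le2C\delta_{s-1}$. Then any nonrandom $K_s\ge\gamma_s^{-1}\log(2\delta_{s-1}/\delta_s)$ ensures that $EV^{(s+1,0)}\le2C\delta_s$. For geometrically decreasing factors, stage lengths of order $1/\delta_s$ are therefore enough, in agreement with the recommendation of Liang (2005, sec. 7).

Two limitations should be noted. First, the constants are worst-case values: $a$ may be very small, and $M$ grows exponentially in $m$ when $\rho>1$. Second, we prove no convergence result for the single-step MH implementation. Section 4 shows that such a result requires more than a global proposal. For $\rho=0$, sufficient conditions are given by Fort et al. (2017).

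## APPENDIX: PROOFS

### Proof of Theorem 1

Rescaling $\psi$ changes neither the algorithm nor $V$, so we take $G=1$. Consider one iteration, with $\delta=\delta_s$, and let $E$ denote expectation given the past. Write $y_i$ for the current estimates and $y_i+h_i$ for the updated ones. By (A$_0$), the sample falls in $E_j$ with probability $w_j/(Ay_j)$, where $A=\sum_jw_j/y_j$. In that case $h_i=\delta\rho^{\,i-j}y_j$ for $i\ge j$, and $h_i=0$ otherwise. We claim that

$$Eh_i=\frac{\delta g_i}{A}\qquad\text{and}\qquad0\le h_i\le M\delta y_i. \tag{A.1}$$

The first relation is (1), because the factors $y_j$ cancel. For the second, let $j\le i$. Every past addition to $y_j$ was accompanied by $\rho^{\,i-j}$ times that addition to $y_i$, so $\rho^{\,i-j}(y_j-1)\le y_i-1$. Since $y_i\ge1$, this gives $\rho^{\,i-j}y_j\le y_i-1+M\le My_i$.

Put $S=\sum_iy_i$ and $B=\sum_ig_i^2/y_i$, so that $V=SB-1$, and use primes for updated values. We have $B'\le B$, and (A.1) gives $1/y_i-1/(y_i+h_i)\ge h_i/\{(1+M\delta)y_i^2\}$. Therefore

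$$V'-V=(S'-S)B'-S(B-B')\le B\sum_ih_i-\frac{S}{1+M\delta}\sum_i\frac{g_i^2}{y_i^2}\,h_i.$$

The right side is linear in the $h_i$. Take expectations by (A.1), and apply Jensen's inequality in the form $\sum_ig_i(g_i/y_i)^2\ge B^2$. This yields

$$EV'-V\le\frac{\delta}{A}\left(B-\frac{SB^2}{1+M\delta}\right)=\frac{\delta}{1+M\delta}\cdot\frac BA\,(M\delta-V). \tag{A.2}$$

Now $a\le B/A\le M$. The lower bound holds because $g_i^2\ge ag_i\ge aw_i$. The upper bound holds because (A.1) gives $g_i/y_i\le MA$, and $B$ is an average of these ratios. Using the lower bound on the term $-V$ in (A.2) and the upper bound on the term $M\delta$, we obtain

$$EV'\le(1-\gamma_s)V+\gamma_sC\delta_s. \tag{A.3}$$

Iterating (A.3) proves (2).

Finally, $\sum_i(\hat p_i-p_i)^2\le\min\{2,V\}$, because $\hat p$ and $p$ are probability vectors. With $E$ now unconditional, (2) gives

$$E\sum_i\big(\hat p_i^{(s,k)}-p_i\big)^2\le E\min\big\{2,\,(1-\gamma_s)^kV^{(s,0)}\big\}+C\delta_s. \tag{A.4}$$

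The first term on the right tends to 0 as $k\to\infty$, by bounded convergence. Markov's inequality and (A$_3$) then give (3). ∎

*Proof of Corollary 1.* Multiply (A.4) by $G^2$ and let $k\to\infty$. ∎

*Proof of Corollary 2.* Given $\epsilon>0$, choose $r$ such that $\delta_s\le\min\{1,\epsilon/C\}$ for all $s\ge r$. From stage $r$ onward, $\gamma_s\ge a\delta_s/(1+M)$, and (A.3) gives $EV'-\epsilon\le(1-\gamma_s)(EV-\epsilon)$ at every iteration. Thus, for $s\ge r$,

$$EV^{(s,k)}\le\epsilon+\exp\left\{-\frac{a\,[t(s,k)-t(r,0)]}{1+M}\right\}EV^{(r,0)}.$$

The last expectation is finite because $V^{(r,0)}$ takes finitely many values. Let $t(s,k)\to\infty$ and then $\epsilon\to0$. Uniformity in $k$ follows from $t(s,k)\ge t(s,0)$. ∎
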